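# Corrected phase-type approximations for multi-server queues with rare heavy-tailed service times

Claude

*Autonomous unpublished manuscript*

## Abstract

We approximate the stationary delay distribution of the FIFO MArP/G/$c$ queue when the service times mix a phase-type component with a rare heavy-tailed one. We assume that the load $\rho<c$ of the phase-type model is not an integer. The heavy-tailed component has a dominatedly varying integrated tail and a finite mean that is at least the phase-type mean. With $k=\lceil c-\rho\rceil$, our approximation is a weighted sum of the delay tails of the MArP/PH/$s$ queues with $s=c,\dots,c-k+1$, plus an explicit heavy-tailed term. We prove that its relative error tends to zero with the load of the heavy-tailed component, uniformly over all delay levels and over the scale of that component. The approximation has degree $k$ in the mixing parameter, and no polynomial of lower degree is uniformly accurate within a constant factor. The result also shows that the delay tail can pass through $k$ different exponential regimes before the heavy tail takes over.

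## 1. Introduction

The delay distribution of a multi-server queue can be computed when customers arrive according to a Markovian Arrival Process (MArP) and service times are of phase type [2]. No comparable solution is available for heavy-tailed service times. A phase-type fit has an unbounded relative error in the tail, and a tail asymptote does not say from which level onwards it applies. In this paper, we construct one formula that is accurate at all levels when the heavy-tailed customers bring little load.

For one server, Vatamidou, Adan, Vlasiou and Zwart [17, 18] proposed *corrected phase-type approximations*. They write the service time distribution as $(1-\epsilon)F_p+\epsilon F_h$, with $F_p$ of phase type and $F_h$ heavy-tailed, and expand the transform of the delay to first order in $\epsilon$. The first-order term restores the heavy tail, because one long service time can cause a long delay. The method has since been applied to Gerber–Shiu functions [14] and to simulation [1]. These studies rely on formulas of Pollaczek–Khinchine type, which do not exist for general multi-server queues.

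For several servers, the literature on heavy tails concerns mainly the far tail of a fixed model. Following a conjecture of Whitt [19], Foss and Korshunov found the asymptotics for two servers [8]. For $c$ servers and a non-integer load $\rho$, they found the order of magnitude [9], and showed that a very long delay is caused by $k=\lceil c-\rho\rceil$ long service times. Blanchet and Murthy [5] studied two servers with $\rho=1$. Approximations that are uniform in the level are known for the M/G/1 queue in heavy traffic [13].

This suggests adding the contribution of $k$ long service times to the delay tail of the phase-type model. We show that the sum can be too small by a power of $\epsilon$. It misses the scenarios in which $j$ heavy-tailed customers, with $0<j<k$, block $j$ servers, while an exponentially unlikely fluctuation overloads the other $c-j$. These scenarios are negligible when $\epsilon\to0$ at a fixed level, and also when the level grows at a fixed $\epsilon$. At levels of order $\log(1/\epsilon)$, they can dominate.

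Our main result, Theorem 2.2, states that the $k+1$ scenarios $j=0,\dots,k$ give the whole delay tail up to a factor $1+o(1)$, with explicit weights. It holds for a non-integer load and under a doubling condition on the integrated tail of $F_h$, as the load of the heavy-tailed customers tends to zero. The mean of $F_h$ must be at least that of $F_p$, and it may grow in the limit. We deduce that $k$ is the lowest possible order of a uniformly accurate polynomial correction. For Poisson arrivals, we also show that the hazard rate of $F_p$ governs which scenarios are ever dominant.

The work closest to our intermediate terms is that of Boxma, Deng and Zwart [7], on a queue with one exponential and one heavy-tailed server, and the reduced-peak equivalence of Borst and Zwart [6] for fluid queues. Both obtain a light tail at reduced capacity multiplied by a heavy-tailed probability, as the far tail of a fixed model. Our terms have the same product form. Here several such terms compete, and they must be controlled jointly in $\epsilon$ and in the level. Our last term follows the big-jump principle of [8, 9], and our exponential estimates use the classical change of measure for multi-server queues [15, 16].

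Section 2 introduces the model and the approximation, and states the main theorem. Section 3 gives the estimates from which it follows. Section 4 derives consequences for the shape of the delay distribution. Auxiliary results are in Appendix A and the remaining proofs are in Appendix B. A running example illustrates the formulas.

## 2. Presentation of the model

We consider $c$ identical servers and one FIFO queue. Arrivals follow a MArP with rate $\lambda$. Its transitions without and with an arrival have intensity matrices $\mathbf D_0$ and $\mathbf D_1\ne0$, and $\mathbf D_0+\mathbf D_1$ is irreducible. Service times are i.i.d. and independent of the arrivals, with distribution
$$
(1-\epsilon)F_p+\epsilon F_h,\qquad 0<\epsilon<1 .
$$
The distribution $F_p$ is of phase type and has no atom at zero, and each of its phases can be visited. We write $B$ and $C$ for random variables with distributions $F_p$ and $F_h$, and $\mu_p$ and $\mu_h$ for their means. The stationary-excess version of $C$ is $C^e$. We set
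$$
\rho=\lambda\mu_p,\qquad r=\rho-\lfloor\rho\rfloor,\qquad k=c-\lfloor\rho\rfloor,
$$
$$
h(t)=\epsilon\lambda\int_t^\infty\overline F_h(x)\,dx,\qquad \eta=h(0)=\epsilon\lambda\mu_h .
$$
Thus $\eta$ is the load of the heavy-tailed customers. Our assumptions are the following.

**(A1)** $\rho<c$, and $\rho$ is not an integer.

**(A2)** $\mu_p\le\mu_h<\infty$, and $h(t)\le L\,h(2t)$ for all $t\ge0$.

We call the arrival process, $c$, $F_p$ and $L$ the *fixed data*. Both $\epsilon$ and $F_h$ may vary. Every regularly varying $F_h$ with finite mean satisfies the doubling inequality in (A2) for some $L$, and rescaling $F_h$ does not change $L$. The total load is at most $\rho+\eta$, so the queue is stable for small $\eta$. We denote by $W$ the stationary delay of an arriving customer.

### 2.1 Preliminaries

For an integer $s>\rho$, the *base model with $s$ servers* has the same arrivals and service time distribution $F_p$. Its stationary delay $W^{(s)}$ has a phase-type distribution, which can be computed as in [2].

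Let $M(\beta)=\mathbb Ee^{\beta B}$, and let $\kappa(\theta)$ be the Perron root of $(\theta\mathbf I-\mathbf D_0)^{-1}\mathbf D_1$. This matrix is irreducible on the phases that can be entered at an arrival, and it has a positive right eigenvector. Hence the sum $A$ of $n$ consecutive interarrival times satisfies
$$
\mathbb E\big[e^{-\theta A}\mid\text{initial phase}\big]\asymp\kappa(\theta)^n. \tag{1}
$$
This holds uniformly in $n$ and in the phase, and locally uniformly for $\theta$ in a neighbourhood of $[0,\infty)$. The function $\log\kappa$ is analytic, convex and strictly decreasing, with slope $-1/\lambda$ at zero.

The convex function $\psi_s(\beta)=\log M(\beta)+\log\kappa(s\beta)$ vanishes at zero and has a negative slope there. It tends to infinity at the first pole of $M$. It therefore has a unique positive root $\beta_s$, and we define
$$
\theta_s=s\beta_s,\qquad \hat\mu_s=\frac{M'(\beta_s)}{M(\beta_s)},\qquad \hat\tau_s=-\frac{\kappa'(\theta_s)}{\kappa(\theta_s)},\qquad m_s=\frac{s}{\hat\mu_s-s\hat\tau_s},\qquad a_s=1+m_s\hat\tau_s .
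$$
Here $\hat\mu_s-s\hat\tau_s=\psi_s'(\beta_s)>0$. The number $\theta_s$ is the decay rate of $W^{(s)}$. A long delay $t$ in this base model is built up by about $m_st$ customers, with mean service time $\hat\mu_s$ and mean interarrival time $\hat\tau_s$. The build-up and the delay together take time about $a_st$. Lemmas A.2 and A.3 make these statements precise.

***Running example.*** Take $c=3$, Poisson arrivals with $\lambda=3/2$, and exponential $F_p$ with mean $1$. Let $\overline F_h(x)=(1+x/\sigma)^{-2}$ with $\sigma\ge1$. Then $r=1/2$, $k=2$ and $h(t)=\eta/(1+t/\sigma)$, so (A2) holds with $L=2$. We find $\theta_s=s-\rho$ and $a_s=s/(s-\rho)$. Erlang's delay formula gives
$$
\mathbb P(W^{(3)}>t)=\tfrac9{38}e^{-3t/2},\qquad \mathbb P(W^{(2)}>t)=\tfrac9{14}e^{-t/2}. \qquad\blacksquare
$$

### 2.2 Construction of the corrected phase-type approximation

We first motivate the terms. The number of heavy-tailed customers who are in service throughout a given interval of length $x$ is roughly Poisson with mean $h(x)$. If $j<k$ of them are present, the other $s=c-j$ servers form a stable base model. That model needs an interval of length $a_st$ to produce a delay $t$. This suggests the term $h(a_st)^j\,\mathbb P(W^{(s)}>t)/j!$.

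If $k$ servers are blocked, the others are overloaded and no unusual fluctuation is needed. Let a tagged customer arrive at time $0$. Let $k$ customers with service times $C_i$ arrive at the times $t-y_i$, and put $y=\min_iy_i$. Between the last of them and the tagged customer, work $\rho(y-t)$ arrives. The capacity available for this work up to time $t$ is $\lfloor\rho\rfloor y+\sum_i(y_i-C_i)^+$. Comparing the two leads to the term
$$
\Lambda(t)=\frac{(\epsilon\lambda)^k}{k!}\int_{(0,\infty)^k}\mathbb P\Big(r\min_iy_i-\sum_{i=1}^k(y_i-C_i)^+>\rho t\Big)\,dy_1\cdots dy_k, \tag{2}
$$
where the $C_i$ are independent copies of $C$.

**Proposition 2.1.** *Assume (A1) and $\mu_h<\infty$. Let $X_1,\dots,X_k$ be independent, with $X_k$ distributed as $C$ and the others as $C^e$. Then*
$$
\Lambda(t)=\frac{\epsilon\lambda\,\eta^{k-1}}{(k-1)!}\;\mathbb E\Big[\min_{\emptyset\ne J\subset\{1,\dots,k\}}\frac{\sum_{i\in J}(X_i-\rho t/r)^+}{|J|-r}\Big], \tag{3}
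$$
*and*
$$
\frac{h(\rho t/r)^k}{k!}\le\Lambda(t)\le\frac{h(\rho t/r)^k}{(1-r)\,k!}. \tag{4}
$$

*Proof.* See Appendix B.

For $k=1$, formula (3) gives $\Lambda(t)=h(\rho t/r)/(1-r)$. For $k=2$, integration by parts gives, with $t^*=\rho t/r$,
$$
\Lambda(t)=\frac1{2-r}\Big[h(t^*)^2+r\epsilon\lambda\int_0^\infty h(t^*+y)\,\overline F_h\big(t^*+(1-r)y\big)\,dy\Big].
$$
When $c=2$, these expressions have the form of the asymptotes in [8, Theorems 1 and 2].

**Approximation 1.** The corrected phase-type approximation of $\mathbb P(W>t)$ is
$$
\varphi(t)=\sum_{j=0}^{k-1}\frac{h(a_{c-j}t)^j}{j!}\,\mathbb P\big(W^{(c-j)}>t\big)+\Lambda(t).
$$

The $k$ base models do not depend on $\epsilon$ or $F_h$, and the transform of $F_h$ is not needed. Our main result is the following.

**Theorem 2.2.** *Fix the arrival process, $c$, $F_p$ and $L$, and assume (A1). For every $\omega>0$ there is an $\eta_0>0$ such that*
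$$
\sup_{t\ge0}\Big|\frac{\mathbb P(W>t)}{\varphi(t)}-1\Big|\le\omega
$$
*for all $\epsilon$ and $F_h$ that satisfy (A2) and $\eta\le\eta_0$.*

*Proof.* See Appendix B.

***Running example (continued).*** As $\eta\to0$, uniformly in $t\ge0$ and $\sigma\ge1$,
$$
\mathbb P(W>t)\sim\frac9{38}\,e^{-3t/2}+\frac9{14}\,\frac{\eta\,e^{-t/2}}{1+4t/\sigma}+\frac{4\log2}{3}\,\frac{\eta^2}{(1+3t/\sigma)^2}. \qquad\blacksquare
$$

**Remark 1.** The doubling inequality cannot be dropped. Suppose that arrivals are Poisson, $\rho>1$, $\mu_h>\mu_p$ and $C^e$ is long-tailed. Fix a small $\epsilon$, and let $\rho'>\rho$ be the total load. For every $a>\rho'/(\rho'-\lfloor\rho\rfloor)$, [9, Theorem 5.1] gives
$$
\mathbb P(W>t)\ge(1+o(1))\,h(at)^k/k!\qquad\text{as }t\to\infty .
$$
We can choose $a<\rho/r$. By (4), $\varphi(t)=O(h(\rho t/r)^k)$. So a bounded ratio $\mathbb P(W>t)/\varphi(t)$ forces $h(at)=O(h(\rho t/r))$, which is the doubling inequality for some $L$.

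## 3. Analysis of the relative error

In this section and in the proofs of its statements, we assume (A1) and (A2), and choose the time unit so that $\lambda=1$. Note that $\epsilon\le\eta/\rho$.

The tagged customer has index $0$ and arrives at time $0$. Its $n$th predecessor has index $n$ and arrives at time $-A_n$. Customer $n$ carries independent variables $B_n\sim F_p$, $C_n\sim F_h$ and $I_n\sim\text{Bernoulli}(\epsilon)$. It is *light*, with service time $S_n=B_n$, if $I_n=0$. It is *heavy*, with $S_n=C_n$, if $I_n=1$. Its delay is $W_n$, so that $W=W_0$. We call $(I_n,C_n)_{n\ge1}$ the *marks*, and write $\mathbb P_*$ for probability conditional on them. The base models use the same $A_n$ and $B_n$, so they are independent of the marks.

All stationary queues are constructed by Loynes' method [12]. Delays are non-decreasing in the service times and in the initial workloads [10]. Since interarrival times are unbounded from every phase, infinitely many customers find the system empty.

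Let $\nu(n)$ be the smallest index $i\ge n$ with $W_i=0$. We repeatedly use the following consequence of the FIFO discipline.

**(F)** All predecessors of $\nu(n)$ have entered service by time $-A_{\nu(n)}$. If $W_n>0$, all servers are busy with predecessors of $n$ from that time until $n$ enters service.

We fix a sufficiently small tolerance $\zeta>0$. Constants in $O(\cdot)$, and the constants $K_0,K_1,K_2$, depend only on the fixed data. The positive constants $K$ and $\gamma$ may also depend on $\zeta$, and may change from line to line. We put $\ell=\log(1/\eta)$. All statements are for $\eta$ small enough in terms of $\zeta$. The symbol $o(\cdot)$ refers to $\eta\to0$, uniformly under (A2) and in the stated range of $t$.

### 3.1 Delays caused by $k$ heavy customers

For a number $\delta>0$, call customer $n$ *$t$-big* if it is heavy and $C_n>\delta(t+n)$. Let $E_t$ be the event that, for all $n\ge1$,
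$$
|A_n-n|\le\zeta^2(t+n)\qquad\text{and}\qquad\Big|\sum_{i\le n,\ i\text{ not }t\text{-big}}S_i-\rho n\Big|\le\zeta^2(t+n).
$$
The first lemma fixes $\delta$ and separates the two ways in which $E_t$ can fail.

**Lemma 3.1.** *There are $\delta\in(0,\zeta^2]$, depending only on $\zeta$ and the fixed data, and events $H_t$ determined by the marks, such that for $t\ge\sqrt\ell$,*
$$
\mathbb P(H_t^c)\le Kh(t)^{k+1},\qquad\text{and}\qquad\mathbb P_*(E_t^c)\le Ke^{-\gamma t}\ \text{ on }H_t.
$$

*Proof.* See Appendix B.

On $E_t$, the capacity comparison of Section 2.2 is valid up to a small error. For real $x$, put
$$
g_x(\mathbf y,\mathbf C)=(r+x)\min_iy_i-\sum_{i=1}^k\big((1-x)y_i-C_i\big)^+.
$$

**Lemma 3.2.** *There is a constant $K_0$ such that, with $\xi=K_0\zeta$ and $t\ge\sqrt\ell$, the following hold almost surely on $E_t$.*

*(a) If customer $n\ge0$ has fewer than $k$ predecessors that are $t$-big, then $W_n\le\xi(t+n)$ and $\nu(n)-n\le\xi(t+n)$.*

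*(b) Suppose that the $t$-big customers are exactly $n_1,\dots,n_k$, and let $\mathbf C=(C_{n_1},\dots,C_{n_k})$. For every $\mathbf y$ in the cell $\prod_i(t+n_i-1,\,t+n_i]$,*
$$
g_{-\xi}(\mathbf y,\mathbf C)>\rho t\quad\Longrightarrow\quad W>t\quad\Longrightarrow\quad g_\xi(\mathbf y,\mathbf C)>\rho t.
$$

*Proof.* See Appendix B.

**Proposition 3.3.** *For $t\ge\sqrt\ell$,*
$$
\mathbb P(W>t,\ E_t)=\Lambda(t)+\big(O(\zeta)+o(1)\big)h(t)^k.
$$

*Proof.* See Appendix B.

### 3.2 Delays caused by fewer than $k$ heavy customers

Let $T=\lceil\ell^3\rceil$. Call a heavy customer $n$ *active* if $n\le T$ or $C_n>\delta n$, and let $N$ be the number of active customers. A customer who is $t$-big for some $t$ is active. Since $\mathbb EN\le\epsilon T+\eta/\delta$, independence gives
$$
\mathbb P(N\ge j)\le(K\eta T)^j. \tag{5}
$$

Fix $j<k$ and $s=c-j$, and drop the index $s$ from the constants of Section 2.1. Define
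$$
\alpha(i)=t+\hat\tau\min(i,mt)+(i-mt)^+ .
$$
This will be the typical value of $t+A_i$ given a delay of more than $t$. Note that $\alpha(mt)=at$ and $\alpha(i)\asymp t+i$. Call a heavy customer $i$ an *$x$-blocker* if
$$
i>(m+x)t\qquad\text{and}\qquad C_i>(1+x)\alpha(i).
$$

The next lemma is the key step. Given $j$ active customers, the probability of a long delay is either close to $\mathbb P(W^{(s)}>t)$ or exponentially smaller, except for a thin set of marks. The lemma compares directly with the base model, so the prefactor of its tail never has to be computed.

**Lemma 3.4.** *There is a constant $K_1$ with the following properties. Let the marks satisfy $N=j<k$, and let $s=c-j$.*

*(a) On $H_T$, we have $\mathbb P_*(W>t)\le\mathbb P(W^{(s)}>t)+Ke^{-\gamma T}$ for all $t\ge0$.*

*(b) Let $\sqrt\ell\le t\le\ell^2$. If $H_t\cap H_T$ occurs and some active customer is not a $(-K_1\zeta)$-blocker, then $\mathbb P_*(W>t)\le Ke^{-(\theta+\gamma)t}$.*

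*(c) Let $\sqrt\ell\le t\le\ell^2$. If every active customer is a $K_1\zeta$-blocker, then $\mathbb P_*(W>t)\ge\mathbb P(W^{(s)}>t)-Ke^{-(\theta+\gamma)t}$.*

*Proof.* See Appendix B.

**Proposition 3.5.** *For $0\le j<k$ and $\sqrt\ell\le t\le\ell^2$,*
$$
\mathbb P(W>t,\ N=j)=\big(1+O(\zeta)+o(1)\big)\frac{h(a_{c-j}t)^j}{j!}\,\mathbb P\big(W^{(c-j)}>t\big)+o\big(h(t)^k\big).
$$

*Proof.* See Appendix B.

## 4. Properties of the delay distribution

We number the terms of $\varphi$ by $j=0,\dots,k$, the last one being $\Lambda$, and we put $\theta_{c-k}=0$.

**Corollary 4.1.** *Assume (A1) and (A2), and let $\eta\to0$ with the fixed data held constant. For every $x>0$,*
$$
\frac{\log\mathbb P\big(W>x\log(1/\eta)\big)}{\log\eta}\longrightarrow\min_{0\le j\le k}\big(j+\theta_{c-j}\,x\big).
$$
*If the minimum is attained at only one $j$, the probability is asymptotically equivalent to the $j$th term of $\varphi$.*

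*Proof.* See Appendix B.

We say that *regime $j$ occurs* if $j$ is the unique minimizer for some $x>0$. Regimes $0$ and $k$ always occur. If any other regime occurs, the two-term formula $\mathbb P(W^{(c)}>t)+\Lambda(t)$ is too small there by a power of $\eta$.

**Theorem 4.2.** *Assume (A1), and let the arrivals be Poisson.*

*(a) If $F_p$ has a non-decreasing hazard rate and is not exponential, all regimes $0,1,\dots,k$ occur, in this order as $x$ increases.*

*(b) If $F_p$ is exponential, exactly the regimes $0$, $k-1$ and $k$ occur.*

*(c) If $F_p$ has a non-increasing hazard rate, none of the regimes $1,\dots,k-2$ occurs.*

*Proof.* See Appendix B.

***Running example (continued).*** The exponent is $\min(3x/2,\ 1+x/2,\ 2)$, so the middle term dominates for $1<x<2$. At $x=4/3$, the delay tail is $\eta^{5/3+o(1)}$, whereas the two-term formula gives $\eta^{2+o(1)}$. $\blacksquare$

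For fixed $F_h$ and $t$, the approximation $\varphi(t)$ is a polynomial of degree $k$ in $\epsilon$. This degree is optimal, however the coefficients are chosen.

**Corollary 4.3.** *Assume (A1), and fix $F_h$ satisfying (A2). For each $t\ge0$, let $P_t$ be a polynomial of degree less than $k$. There is no $\epsilon_0>0$ for which $P_t(\epsilon)/\mathbb P(W>t)$ is bounded away from $0$ and $\infty$ over $t\ge0$ and $0<\epsilon\le\epsilon_0$.*

*Proof.* See Appendix B.

Under our assumptions, a correction that is linear in $\epsilon$ can therefore be uniformly accurate if and only if $\rho>c-1$.

## 5. Conclusions

Under (A1) and (A2), and as the heavy-tailed load tends to zero, $k$ phase-type queues and one explicit integral determine the whole delay tail of the MArP/G/$c$ queue up to a factor $1+o(1)$. The order of the correction equals the number of long service times needed to overload the system, and the intermediate orders cannot in general be omitted.

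We have not obtained a rate of convergence. The regimes change at levels of order $\log(1/\eta)$, so convergence may be slow. Integer loads and lognormal or Weibull components are not covered.

## Appendix A. Auxiliary results

We use the conventions of Section 3.

**Lemma A.1.** *Let $p=2L$. For $0<x\le y$,*
$$
\epsilon x\overline F_h(x)\le p\,h(x),\qquad h(x)\le(y/x)^ph(y),\qquad\eta=O\big((1+x)^ph(x)\big).
$$

*Proof.* We have $\epsilon x\overline F_h(x)\le2h(x/2)\le2Lh(x)$. Thus $-(\log h)'(x)\le p/x$ almost everywhere, and integration gives the second inequality. The third follows from the second and from $h(\mu_p/2)\ge\eta-\epsilon\mu_p/2\ge\eta/2$. $\square$

Fix $s>\rho$ and a small $\xi>0$. The next lemma applies both to the mixture model under $\mathbb P_*$ and to the base model with $s$ servers. Its constants $K$ and $\gamma$ depend on $\xi$, but not on the marks.

Let $\mathcal F_n$ be generated by the marks and by the history up to the arrival of customer $n$. This history contains the earlier interarrival times, the arrival phase and the service phases observed so far. Let $R_n$ be the total remaining service time of the light customers in service just before this arrival, and put
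$$
Z_n=R_n+\sum_{i=1}^nB_i-sA_n .
$$
We call an event *negligible* if its probability is at most $Ke^{-(\theta+\gamma)t}$.

**Lemma A.2.** *(a) For $x\ge0$, we have $\mathbb P(Z_n\ge st+x\mid\mathcal F_n)\le Ke^{-\theta t-\beta x}$.*

*(b) Let the events $Q_n\in\mathcal F_n$ have probability at most $Ke^{-\gamma t}$, uniformly in $n$. Outside a negligible event, every $n\ge1$ with $Z_n\ge st$ has the following properties:*

- *$|n-mt|\le\xi t$ and $Z_n\le st+\xi t$;*
- *$Q_n$ does not occur;*
- *$t+A_i=(1+O(\xi))\,\alpha(i)$ for all $i\ge1$.*

*Proof.* Given $\mathcal F_n$, the variable $R_n$ is a sum of at most $c$ independent phase-type variables. It is conditionally independent of $B_1,\dots,B_n$ and of the later arrivals. By (1), for $(b,\vartheta_1,\vartheta_2)$ near $(\beta,\theta,\theta)$ and $0\le i\le n$,
$$
\mathbb E\Big[e^{\,b(R_n+B_1+\dots+B_n)-\vartheta_1A_i-\vartheta_2(A_n-A_i)}\,\Big|\,\mathcal F_n\Big]\le K\,M(b)^n\kappa(\vartheta_1)^i\kappa(\vartheta_2)^{n-i}. \tag{6}
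$$
Since $M(\beta)\kappa(\theta)=1$, Markov's inequality gives (a).

For (b), take $b=\beta\pm u$ and $\vartheta_1=\vartheta_2=sb$ in (6), with $u>0$ small. This gives
$$
\mathbb P(Z_n\ge st)\le K\exp\big(-\theta t\mp ust+n\psi_s(\beta\pm u)\big),\qquad\psi_s(\beta\pm u)=\pm us/m+O(u^2).
$$
Use the upper sign for $n<(m-\xi)t$. Use the lower sign for $n>(m+\xi)t$, where the bound decreases geometrically in $n$. For $u$ small in terms of $\xi$, the sum over all these $n$ is at most $Ke^{-(\theta+\gamma)t}$.

Only $O(1+t)$ values of $n$ remain. For each of them and each $i\le n$, take $b=\beta$, $\vartheta_2=\theta$ and $\vartheta_1=\theta\mp u$ in (6). Then
$$
\mathbb P\big(Z_n\ge st,\ \pm(A_i-\hat\tau i)>\xi t\big)\le K\exp\big(-\theta t-u\xi t+O(u^2)t\big).
$$
For small $u$, the union of these events is negligible. Next, the event
$$
Q_n'=\big\{|A_i-A_n-(i-n)|>\xi(t+i)\text{ for some }i>n\big\}
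$$
belongs to $\mathcal F_n$. By (1) and Chernoff's bound, it has probability at most $Ke^{-\gamma t}$. By (a), the events $\{Z_n\ge st\}\cap(Q_n\cup Q_n')$ and $\{Z_n>st+\xi t\}$ are negligible, and so is their union over the remaining $n$.

Outside all these events, $A_i=\hat\tau i+O(\xi)t$ for $i\le n$, and $A_i=\hat\tau n+i-n+O(\xi)(t+i)$ for $i>n$. Since $|n-mt|\le\xi t$, the last property follows. $\square$

**Lemma A.3.** *Consider the base model with $s>\rho$ servers.*

*(a) $\log\mathbb P(W^{(s)}>t)\sim-\theta t$ as $t\to\infty$.*

*(b) Suppose that a customer finds a workload of at most $w$ at each server. For every arrival phase, the probability that none of the next $l$ customers finds the system empty is at most $K_2e^{K_2w-l/K_2}$. In the stationary queue, the probability that none of $l$ given consecutive customers finds it empty is at most $Ke^{-\gamma l}$.*

*Proof.* (a) This is classical for renewal arrivals [15, 16], and we include the argument for a MArP. By (F), $W^{(s)}>t$ implies $Z_{\nu(0)}\ge st$. Lemma A.2 then gives $\mathbb P(W^{(s)}>t)\le K(1+t)e^{-\theta t}$.

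If $W^{(s)}\le t$, customers $1,\dots,n$ all enter service by time $t$, and at most $s$ of them are then unfinished. Hence $W^{(s)}>t$ whenever
$$
\sum_{i\le n}B_i-sA_n-s\max_{i\le n}B_i>st .
$$
Take $n=\lceil(1+u)mt\rceil$ with $u>0$. Change the measure by a density proportional to $\exp(\beta\sum_{i\le n}B_i-\theta A_n)$. By (1), the normalizing constant is of order one. Under the new measure, $\sum_{i\le n}B_i-sA_n=(1+u)st+o(t)$ and $\max_{i\le n}B_i=o(t)$ in probability as $t\to\infty$. Thus $\mathbb P(W^{(s)}>t)\ge e^{-(1+u)\theta t-o(t)}$, and $u$ is arbitrary.

(b) After time $w$, the initial work is gone and the queue evolves as a quasi-birth-and-death process with finitely many phases [11]. Above level $s$, its level is a Markov additive process with bounded jumps and drift $1-s/\rho<0$. Only finitely many states lie at the other levels, and each of them leads to level $0$. Hence the time $\tau_0$ needed to empty the queue from level $x$ satisfies $\mathbb Ee^{u\tau_0}\le z^{x+1}$, for some constants $u>0$ and $z>1$.

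The level after time $w$ is at most one plus the number of arrivals in that time. So $\mathbb P(w+\tau_0\ge l/2)\le\exp(O(1+w)-ul/2)$. By (1), the probability that $l$ interarrival times sum to less than $l/2$ is exponentially small in $l$. This proves the first claim.

The stationary level has a geometric tail, so the stationary workloads have exponential tails. Taking $w=l/(2K_2^2)$ proves the second claim. $\square$

## Appendix B. Proofs

**Proof of Proposition 2.1.** By symmetry, we may restrict (2) to the region where $y=y_k$ is the smallest coordinate, and multiply by $k$. Put $X_i=C_i-(y_i-y)$. The event in (2) becomes
$$
ry-\sum_i(y-X_i)^+>\rho t,
$$
which forces all $X_i>0$. For $i<k$, the image of $dy_i\,F_h(dC_i)$ on $\{X_i>0\}$ is $\overline F_h(x)\,dx=\mu_h\mathbb P(C^e\in dx)$.

With $t^*=\rho t/r$, the event holds if and only if $y>t^*$ and
$$
(|J|-r)(y-t^*)<\sum_{i\in J}(X_i-t^*)\qquad\text{for all }J\ne\emptyset .
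$$
Integration over $y$ gives (3).

The minimum in (3) lies between $\min_i(X_i-t^*)^+$ and $\min_i(X_i-t^*)^+/(1-r)$. Moreover,
$$
\epsilon\lambda\eta^{k-1}\,\mathbb E\min_i(X_i-t^*)^+=\int_{t^*}^\infty-h'(x)\,h(x)^{k-1}\,dx=\frac{h(t^*)^k}k .
$$
This proves (4). The argument remains valid if $r$ is replaced by any $q\in(0,1)$. $\square$

**Proof of Lemma 3.1.** Put $\chi=\zeta^2/(2+2\rho)$, $d=1+2p(k+1)$ and $\delta=\chi/(8d)$. Let $H_t$ be the event that
$$
\sum_{i\le n}I_i\big(1+C_i\mathbf 1\{i\text{ is not }t\text{-big}\}\big)\le\chi(t+n)\qquad\text{for all }n\ge1 .
$$
On $H_t$, the centred sum in the definition of $E_t$ differs from $\sum_{i\le n,\,I_i=0}(B_i-\rho)$ by at most $\zeta^2(t+n)/2$. Apply Chernoff's bound to the latter sum, and to $A_n$ using (1). The inequalities defining $E_t$ then fail at a given $n$ with conditional probability at most $Ke^{-\gamma(t+n)}$. Summing over $n$ proves the second assertion.

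Suppose that $H_t$ fails at $n$. Choose $x\in\{2t,4t,\dots\}$ with $x/2<t+n\le x$. Since $\delta t\ge1$, the variables $\tilde C_i=I_i\min(1+C_i,2\delta x)$ satisfy $\sum_{i\le x}\tilde C_i>\chi x/2$. Each has mean at most $\epsilon+\eta\le\chi/4$.

By Bennett's inequality [4], a sum of independent variables in $[0,b]$, with total second moment at most $V$, exceeds its mean by $u$ with probability at most $(eV/(ub))^{u/b}$. Here $u=\chi x/4$ and $b=2\delta x$, so that $u/b=d$. Therefore
$$
\mathbb P(H_t^c)\le K\sum_{i\ge1}v(2^it)^d,\qquad v(x)=\frac\epsilon x\,\mathbb E\min(1+C,x)^2 .
$$
For every $z>0$, we have $\sum_i\min(z,2^it)^2/(2^it)\le4z$. Hence $\sum_iv(2^it)\le4(\epsilon+\eta)$. Next, Lemma A.1 and $h\le1$ give
$$
\epsilon\,\mathbb E\min(C,x)^2\le2p\int_0^xh(y)\,dy\le2p\int_0^xh(y)^{1/(2p)}dy\le4p\,x\,h(x)^{1/(2p)} .
$$
The same lemma gives $\epsilon/x=O(h(x)^{1/(2p)})$ for $x\ge1$. Thus $v(x)=O(h(t)^{1/(2p)})$ for $x\ge t$, and
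$$
\mathbb P(H_t^c)\le Kh(t)^{(d-1)/(2p)}=Kh(t)^{k+1}. \qquad\square
$$

**Proof of Lemma 3.2.** We write "big" for "$t$-big". Put $Y_n=t+A_n$, so that customer $n$ arrives at time $t-Y_n$. Since $t\ge\zeta^{-2}$, the event $E_t$ has three consequences.

- $Y_n=(1+O(\zeta^2))(t+n)$.
- The non-big customers among $n+1,\dots,n'$ bring work $\rho(Y_{n'}-Y_n)+O(\zeta^2)Y_{n'}$.
- A non-big customer $n$ has $S_n=O(\zeta^2)Y_n$.

Call customer $n$ *late* if $W_n>(1-\zeta)Y_n$, that is, if it enters service after time $t-\zeta Y_n$. Suppose that $W_n>0$ and that no earlier customer of the same busy period is late. Write $\nu=\nu(n)$. If a non-big customer $i>\nu$ is still in service when $\nu$ arrives, then $t-Y_\nu\le t-\zeta Y_i+O(\zeta^2)Y_i$. This gives $Y_i=O(Y_\nu/\zeta)$, and so $S_i=O(\zeta)Y_\nu$. There are at most $c$ such customers. By (F), for $0\le w\le W_n$,
$$
c(Y_\nu-Y_n+w)\le\rho(Y_\nu-Y_n)+O(\zeta)Y_\nu+G, \tag{7}
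$$
where $G$ is the service given to big predecessors of $n$ during $[t-Y_\nu,\ t-Y_n+w]$.

(a) If $n$ has fewer than $k$ big predecessors, then $G\le(k-1)(Y_\nu-Y_n+w)$. Since $c-k+1-\rho=1-r$, inequality (7) gives
$$
(1-r)(Y_\nu-Y_n+W_n)\le O(\zeta)Y_n+O(\zeta)(Y_\nu-Y_n).
$$
For small $\zeta$, it follows that $Y_\nu-Y_n+W_n=O(\zeta)Y_n$. In particular, $n$ is not late. Induction in order of arrival within each busy period proves (a).

(b) Put $Y=\min_iY_{n_i}$. Suppose first that $W>t$, so that customer $0$ is late. By (a), every late customer comes after all $k$ big ones. Let $n$ be the earliest late customer.

For $x>0$, let $U(x)$ be the sum, over the big customers, of the time in $[t-x,t]$ during which that customer is not in service. Take $w=(1-\zeta)Y_n$ in (7), and use $G\le kY_\nu-U(Y_\nu)$ and $t\le Y_n\le Y_\nu$. We obtain
$$
\rho t+U(x)<r'x \tag{8}
$$
for $x=Y_\nu$, where $r'=r+O(\zeta)<1$.

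If $x>Y$, then $U(x)\ge U(Y)+x-Y$, because the last big customer arrives at time $t-Y$. So (8) then also holds at $Y$. In either case, (8) holds for some $x\le Y$. Since $U(x)<x$, every big customer leaves after time $t-x$. Hence
$$
U(x)\ge\sum_i(Y_{n_i}-W_{n_i}-C_{n_i})^+ .
$$
By (a), $W_{n_i}=O(\zeta)Y_{n_i}$. Also $Y_{n_i}=(1+O(\zeta^2))y_i$. Substitution in (8) gives $g_\xi(\mathbf y,\mathbf C)>\rho t$ if $K_0$ is large enough.

Suppose now that $W\le t$. The last big customer enters service at some time $u\in[t-Y,t]$. The customers between it and the tagged customer bring work $\rho(Y-t)+O(\zeta^2)Y$. They all enter service in $[u,t]$, and at most $c$ of them are unfinished at time $t$. So all but $O(\zeta^2)Y$ of their work is done in $[u,t]$.

All big customers have entered service by time $u$. The server time in $[u,t]$ that they leave free is therefore at most $\lfloor\rho\rfloor Y+\sum_i(Y_{n_i}-C_{n_i})^+$. It follows that
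$$
\big(r-O(\zeta^2)\big)Y-\sum_i(Y_{n_i}-C_{n_i})^+\le\rho t,
$$
and so $g_{-\xi}(\mathbf y,\mathbf C)\le\rho t$. $\square$

**Proof of Proposition 3.3.** We first show that, for small $|x|$,
$$
\frac{\epsilon^k}{k!}\int_{(0,\infty)^k}\mathbb P\big(g_x(\mathbf y,\mathbf C)>\rho t\big)\,d\mathbf y=\Lambda(t)+O(|x|)\,h(t)^k. \tag{9}
$$
Rescale $\mathbf y$ by $1-x$. The left side becomes $(1-x)^{-k}$ times (3), with $r$ replaced by $q=(r+x)/(1-x)$. Replacing $r$ by $q$ in the denominators of (3) changes it by a factor $1+O(|x|)$.

It remains to change the threshold. Let $t_1\le t_2$ be the numbers $\rho t/r$ and $\rho t/q$. Moving the threshold between them changes the minimum in (3) by $O(t_2-t_1)\mathbf 1\{\min_iX_i>t_1\}$. So (3) changes by
$$
O(|x|)\,t_1\epsilon\overline F_h(t_1)\,h(t_1)^{k-1}.
$$
Lemma A.1 and (4) now give (9).

Customer $n$ is big with probability $\pi_n=\epsilon\overline F_h(\delta(t+n))$. By Lemma A.1, $\sum_n\pi_n\le Kh(t)$ and $\max_n\pi_n\le Kh(t)/t$. So more than $k$ customers are big with probability at most $Kh(t)^{k+1}$. If fewer than $k$ are big, then $W\le t$ on $E_t$, by Lemma 3.2(a). For exactly $k$ big customers, we integrate the second implication of Lemma 3.2(b) over their cell, which has volume one. Summing over $n_1>\dots>n_k$ and using (9) with $x=\xi$ proves the upper bound.

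For the lower bound, let $\Gamma$ be the event that exactly $k$ customers are big and that $g_{-\xi}(\mathbf y,\mathbf C)>\rho t$ for some $\mathbf y$ in their cell. This inequality forces $y_i>t$ and $C_{n_i}>(1-r)y_i$. Thus heavy customers who satisfy it are automatically big. Independently of them, no other customer is big with probability at least $1-Kh(t)$.

The cells in which two indices coincide contribute at most
$$
k^2\big(\max_n\pi_n\big)\Big(\sum_n\pi_n\Big)^{k-1}=o\big(h(t)^k\big)
$$
to (9) with $x=-\xi$. Hence $\mathbb P(\Gamma)\ge\Lambda(t)-(O(\zeta)+o(1))h(t)^k$. The event $\Gamma$ is determined by the marks, so Lemmas 3.1 and 3.2(b) give
$$
\mathbb P(W>t,\ E_t)\ge\big(\mathbb P(\Gamma)-\mathbb P(H_t^c)\big)\big(1-Ke^{-\gamma t}\big).
$$
This proves the lower bound. $\square$

**Proof of Lemma 3.4.** We take $\xi=K_0\zeta$ and write $\nu=\nu(0)$. There are fewer than $k$ customers who are $T$-big, so on $E_T$ we can apply Lemma 3.2(a) at level $T$ to every customer. It gives $\nu\le\xi T$. It also shows that an inactive customer $n$ leaves by time $-n+O(\zeta)(T+n)$. Consequently, for a deterministic $w=O(\zeta)T$, the following holds on $E_T$:
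$$
\text{all inactive customers }n>T\text{ leave by time }-A_T+w,\text{ and }-A_T+w<-A_\nu . \tag{10}
$$
Inactive customers $n\le T$ are light by definition.

(a) We describe FIFO by sending each arrival to the server with the least workload. Consider an auxiliary queue with $s$ servers, which receives customers $T,\dots,1,0$ with service times $B_n$. It starts with workload $w$ at every server.

Let $V_1\le\dots\le V_c$ and $\tilde V_1\le\dots\le\tilde V_s$ be the workloads in the real and the auxiliary queue. Let $d$ be the number of active customers who are yet to arrive. We claim that, on $E_T$,
$$
\#\{i:V_i\le x\}\ge d+\#\{i:\tilde V_i\le x\}\qquad\text{for all }x\ge\tilde V_1. \tag{11}
$$
Just before customer $T$ arrives, a server has workload above $w$ only if its last customer is active, by (10). There are at most $j-d$ such servers, so (11) holds initially. It is preserved as time passes.

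Note that (11) implies $V_1\le\tilde V_1$, and that $\tilde V_1$ does not decrease at an arrival. When a light customer $n$ arrives, both counts lose one. They then gain $\mathbf 1\{V_1+B_n\le x\}$ and $\mathbf 1\{\tilde V_1+B_n\le x\}$, and the first gain is at least the second. When an active customer arrives, the left side of (11) falls by at most one. At the same time $d$ falls by one, and the auxiliary count does not rise. This proves (11).

Thus $W$ is at most the delay of customer $0$ in the auxiliary queue. If some customer finds the auxiliary queue empty, that delay is at most $W^{(s)}$, by monotonicity. For small $\zeta$, Lemma A.3(b) shows that this fails with probability at most $Ke^{-\gamma T}$. Since $\mathbb P_*(E_T^c)\le Ke^{-\gamma T}$ on $H_T$, assertion (a) follows.

(b) The event $E_T^c$ is negligible, because $T/t\ge\ell$. Suppose that $E_T$ occurs and $W>t$. Let $U$ be the sum, over the active customers, of the time in $[-A_\nu,t]$ during which that customer is not in service. By (10), no inactive heavy predecessor of the tagged customer is served in this interval. So (F) gives
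$$
c(t+A_\nu)\le R_\nu+\sum_{i\le\nu}B_i+j(t+A_\nu)-U,
$$
that is, $Z_\nu\ge st+U$.

We apply Lemma A.2(b) with
$$
Q_n=\{W_n=0,\text{ and }W_i>\xi(t+i)\text{ for some }i>n\}.
$$
This event belongs to $\mathcal F_n$. By Lemma 3.2(a), it is contained in $E_t^c$, so its probability is at most $Ke^{-\gamma t}$ on $H_t$. Outside a negligible event, we conclude that
$$
|\nu-mt|\le\xi t,\qquad U\le\xi t,\qquad W_i\le\xi(t+i)\ \ (i>\nu),\qquad t+A_i=(1+O(\xi))\alpha(i)\ \ (i\ge1).
$$

Let $i$ be active. Since $U\le\xi t$, it enters service by time $-A_\nu+\xi t$ and leaves no earlier than $t-\xi t$. The first fact gives $A_i\ge A_\nu-\xi t$. Hence $\alpha(i)\ge(1-O(\xi))\alpha(mt)$, and so $i\ge(m-O(\xi))t$. It also gives $W_i\le\xi t$ if $i\le\nu$. The second fact then gives
$$
C_i\ge t-\xi t+A_i-W_i\ge(1-O(\xi))\alpha(i).
$$
For $K_1$ large enough, every active customer is therefore a $(-K_1\zeta)$-blocker. This contradicts the hypothesis of (b). So $\{W>t\}$ is contained in a negligible event.

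(c) We apply Lemma A.2(b) to the base model with $s$ servers. Let $Q_n$ be the event that none of the customers $n+1,\dots,n+\lceil\xi t\rceil$ finds it empty. Lemma A.3(b) bounds its probability. Outside a negligible event, $W^{(s)}>t$ then has two consequences:

- some customer $n_0\le(m+3\xi)t$ finds the base model empty;
- $t+A_i=(1+O(\xi))\alpha(i)$ for all $i$.

For $K_1$ large enough, all $j$ active customers then precede $n_0$ and satisfy $C_i>t+A_i$. Customers $n_0,\dots,1$ are light, because they are inactive and $n_0\le T$.

Suppose that $W\le t$ on this event. Then the active customers enter service by time $t$ and hold $j$ distinct servers until after time $t$. Customers $n_0,\dots,0$ also enter service by time $t$, so they use only the other $s$ servers. These servers form a FIFO queue with non-negative initial workloads. Monotonicity gives $W\ge W^{(s)}>t$, a contradiction. So $W>t$ on this event. The base model is independent of the marks, and (c) follows. $\square$

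**Proof of Proposition 3.5.** Let $|x|=K_1\zeta$. By Lemma A.1, a given customer is an $x$-blocker with probability at most $\epsilon\overline F_h(t/2)=O(h(at)/t)$. For $i\ge mt$, we have $\alpha(i)=at+i-mt$. Comparison with an integral shows that the expected number of $x$-blockers is
$$
\frac{h\big((1+x)at\big)}{1+x}+O(|x|t+1)\frac{h(at)}t=\big(1+O(\zeta)+o(1)\big)h(at).
$$
For small $\zeta$, every $x$-blocker is active. The marks of different customers are independent, $\mathbb P(N=0)\to1$, and each individual probability is $o(h(at))$. Therefore
$$
\mathbb P(N=j,\text{ and all active customers are }x\text{-blockers})=\big(1+O(\zeta)+o(1)\big)\frac{h(at)^j}{j!}. \tag{12}
$$

We now average Lemma 3.4 over the marks. Parts (a) and (b), together with (12) for $x=-K_1\zeta$, give the upper bound. Part (c), together with (12) for $x=K_1\zeta$, gives the lower bound. Two errors remain.

The first is $\mathbb P(H_t^c\cup H_T^c)\le Kh(t)^{k+1}=o(h(t)^k)$. The second is $\mathbb P(N=j)\,Ke^{-(\theta+\gamma)t}$. By (5) and Lemma A.1, $\mathbb P(N=j)\le K\ell^{O(1)}h(at)^j$, because $t\le\ell^2$. By Lemma A.3(a) and $t\ge\sqrt\ell$,
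$$
e^{-(\theta+\gamma)t}\le e^{-\gamma\sqrt\ell/2}\,\mathbb P(W^{(s)}>t).
$$
So the second error is $o\big(h(at)^j\,\mathbb P(W^{(s)}>t)\big)$. $\square$

**Proof of Theorem 2.2.** A change of time unit does not affect the statement, so we take $\lambda=1$. By (4) and Lemma A.1, $h(t)^k=O(\Lambda(t))$. We show in three ranges that
$$
\mathbb P(W>t)=\big(1+O(\zeta)+o(1)\big)\varphi(t). \tag{13}
$$

*The range $t\ge\ell^2$.* Lemma A.1 gives $e^{-\gamma t}=o(h(t)^k)$ for every $\gamma>0$. Hence $\mathbb P(E_t^c)=o(h(t)^k)$ by Lemma 3.1. By Lemma A.3(a), the first $k$ terms of $\varphi(t)$ are also $o(h(t)^k)$. Proposition 3.3 gives (13).

*The range $\sqrt\ell\le t\le\ell^2$.* By Lemma 3.2(a), the event $\{W>t,\ N<k\}$ is contained in $E_t^c$. Thus
$$
\mathbb P(W>t)=\mathbb P(W>t,\ E_t)+\sum_{j<k}\mathbb P(W>t,\ N=j)+\mathbb P(W>t,\ E_t^c,\ N\ge k).
$$
By Lemma 3.1 and (5), the last term is at most $Kh(t)^{k+1}+Ke^{-\gamma t}(\eta T)^k$. This is $o(h(t)^k)$ by Lemma A.1. Propositions 3.3 and 3.5 give (13).

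*The range $0\le t\le\sqrt\ell$.* If $N=0$, then $W$ is at least the delay in the base model with $c$ servers that starts empty with customer $T$. That delay equals $W^{(c)}$ if one of the customers $T,\dots,1$ finds the stationary base model empty. Combining Lemma A.3(b), Lemma 3.4(a), Lemma 3.1 and (5), we obtain
$$
\big|\mathbb P(W>t)-\mathbb P(W^{(c)}>t)\big|\le K\eta T .
$$
Also $\varphi(t)-\mathbb P(W^{(c)}>t)=O(\eta)$. By Lemma A.3(a), $\mathbb P(W^{(c)}>t)\ge e^{-O(\sqrt\ell)}$, whereas $\eta T=O(\ell^3e^{-\ell})$. This gives (13).

The constant in $O(\zeta)$ depends only on the fixed data. Choosing first $\zeta$ and then $\eta_0$ completes the proof. $\square$

**Proof of Corollary 4.1.** Let $t=x\log(1/\eta)$. By Lemma A.1, $h(bt)=\eta^{1+o(1)}$ for every fixed $b>0$. By Lemma A.3(a) and (4), the $j$th term of $\varphi(t)$ is $\eta^{\,j+\theta_{c-j}x+o(1)}$. Both assertions follow from Theorem 2.2. $\square$

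**Proof of Theorem 4.2.** Here $\kappa(\theta)=\lambda/(\lambda+\theta)$, so the equation $\psi_s(\beta)=0$ with $\beta>0$ reads
$$
s=\lambda\int_0^\infty e^{\beta y}\,\overline F_p(y)\,dy .
$$
This defines $\beta_s$ and $\theta_s=s\beta_s$ as increasing functions of a real variable $s\ge\rho$, with $\theta_\rho=0$. Let $u$ and $v$ be the mean and the variance of the density proportional to $e^{\beta y}\overline F_p(y)$. Then $ds/d\beta=su$ and $du/d\beta=v$, so
$$
\frac{d\theta_s}{ds}=\beta+\frac1u,\qquad\frac d{d\beta}\Big(\beta+\frac1u\Big)=1-\frac v{u^2}.
$$

If $F_p$ has a non-decreasing hazard rate, this density is log-concave. It then has a non-decreasing hazard rate itself, so $v\le u^2$, with equality only in the exponential case [3]. If $F_p$ has a non-increasing hazard rate, the density is log-convex and $v\ge u^2$. Thus $\theta_s$ is strictly convex in case (a), linear in case (b), and concave in case (c).

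Put $d_j=\theta_{c-j+1}-\theta_{c-j}$ for $1\le j\le k$. Going from $j-1$ to $j$ changes $j+\theta_{c-j}x$ by $1-d_jx$. For $j<k$, the number $d_j$ is an increment of $\theta_s$ over a unit interval. The last one, $d_k$, is the increment over $[\rho,\lfloor\rho\rfloor+1]$, which has length $1-r<1$.

In case (a), we get $d_1>\dots>d_k$. So $j$ is the unique minimizer for $1/d_j<x<1/d_{j+1}$, with the conventions $1/d_0=0$ and $1/d_{k+1}=\infty$.

A unique minimum at $j\in\{1,\dots,k-2\}$ requires $d_j>d_{j+1}$. This is impossible when $\theta_s$ is concave, which proves (c). In case (b) with $k\ge2$, we have $d_1=\dots=d_{k-1}>d_k$, so regime $k-1$ occurs. $\square$

**Proof of Corollary 4.3.** Suppose that such an $\epsilon_0$ exists, and put $f(t)=\big(\int_t^\infty\overline F_h(x)\,dx\big)^k$. By Lemmas A.1 and A.3(a), the first $k$ terms of $\varphi(t)$ are of smaller order than $f(t)$ as $t\to\infty$. By Theorem 2.2, (4) and Lemma A.1, there is then a constant $b>1$ such that, for every sufficiently small $\epsilon$,
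$$
b^{-1}\epsilon^k\le\liminf_{t\to\infty}\frac{P_t(\epsilon)}{f(t)}\le\limsup_{t\to\infty}\frac{P_t(\epsilon)}{f(t)}\le b\,\epsilon^k .
$$
Interpolation at $k$ such values of $\epsilon$ shows that the coefficients of $P_t/f(t)$ stay bounded. Along a subsequence, these polynomials converge to a polynomial $P$ of degree less than $k$. It satisfies $b^{-1}\epsilon^k\le P(\epsilon)\le b\,\epsilon^k$ for all small $\epsilon>0$, which is impossible. $\square$

## References

1. H. Albrecher, M. Bladt and E. Vatamidou. Efficient simulation of ruin probabilities when claims are mixtures of heavy and light tails. arXiv:2006.07447.
2. S. Asmussen and J. R. Møller. Calculation of the steady state waiting time distribution in GI/PH/c and MAP/PH/c queues. *Queueing Systems* 37, 2001.
3. R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, 1975.
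4. G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57, 1962.
5. J. Blanchet and K. Murthy. Tail asymptotics for delay in a half-loaded GI/GI/2 queue with heavy-tailed job sizes. arXiv:1502.04431.
6. S. Borst and B. Zwart. A reduced-peak equivalence for queues with a mixture of light-tailed and heavy-tailed input flows. *Adv. Appl. Probab.* 35, 2003.
7. O. J. Boxma, Q. Deng and A. P. Zwart. Waiting-time asymptotics for the M/G/2 queue with heterogeneous servers. *Queueing Systems* 40, 2002.
8. S. Foss and D. Korshunov. Heavy tails in multi-server queue. *Queueing Systems* 52, 2006.
9. S. Foss and D. Korshunov. On large delays in multi-server queues with heavy tails. *Math. Oper. Res.* 37, 2012. Theorem numbers refer to arXiv:1104.3192.
10. J. Kiefer and J. Wolfowitz. On the theory of queues with many servers. *Trans. Amer. Math. Soc.* 78, 1955.
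11. G. Latouche and V. Ramaswami. *Introduction to Matrix Analytic Methods in Stochastic Modeling.* SIAM, 1999.
12. R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 1962.
13. M. Olvera-Cravioto, J. Blanchet and P. Glynn. On the transition from heavy traffic to heavy tails for the M/G/1 queue: the regularly varying case. *Ann. Appl. Probab.* 21, 2011.
14. Z. Palmowski and E. Vatamidou. Phase-type approximations perturbed by a heavy-tailed component for the Gerber–Shiu function of risk processes with two-sided jumps. arXiv:2006.07463.
15. J. S. Sadowsky and W. Szpankowski. The probability of large queue lengths and waiting times in a heterogeneous multiserver queue I: tight limits. *Adv. Appl. Probab.* 27, 1995.
16. Y. Takahashi. Asymptotic exponentiality of the tail of the waiting-time distribution in a PH/PH/c queue. *Adv. Appl. Probab.* 13, 1981.
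17. E. Vatamidou, I. J. B. F. Adan, M. Vlasiou and B. Zwart. Corrected phase-type approximations of heavy-tailed risk models using perturbation analysis. *Insurance Math. Econom.* 53, 2013.
18. E. Vatamidou, I. J. B. F. Adan, M. Vlasiou and B. Zwart. Corrected phase-type approximations of heavy-tailed queueing models in a Markovian environment. arXiv:1405.4853.
19. W. Whitt. The impact of a heavy-tailed service-time distribution upon the M/GI/s waiting-time distribution. *Queueing Systems* 36, 2000.
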